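# A Short Proof of the Mistake Bounds for Implicit Online Learning with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove the mistake bound of Vishwanathan and Cheng for ILK (implicit online learning with kernels) using two chains of inequalities. The proof never computes the update, forms no dual problem, and has no case analysis on the step size. It gives the binary bound with its original constant, and it applies unchanged to both multiclass hinge losses. We also determine the learning rates for which the multiclass bound is true as originally stated, and give the optimal constant for all others.

**Keywords:** Online Learning, Implicit Updates, Mistake Bounds, Hinge Loss, Passive-Aggressive Algorithms.

## 1. Introduction

An online classifier keeps a hypothesis $f_t$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with kernel $k$. On trial $t=0,\dots,T$ it predicts a label for an instance $x_t$, learns the correct label $y_t$, and receives a convex loss $L_t(f):=L(x_t,y_t,f)\ge 0$. The ILK algorithm (Cheng et al., 2006; Vishwanathan and Cheng, n.d.) follows the principle of Kivinen and Warmuth (1997). It starts at $f_0=0$, fixes a learning rate $\eta>0$, and sets

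$$
f_{t+1}=\operatorname*{argmin}_{f\in\mathcal H}J_t(f),\qquad J_t(f):=\tfrac12\|f-f_t\|^2+\eta L_t(f). \tag{1}
$$

For a margin parameter $\rho>0$, write

$$
P_T(f):=\tfrac12\|f\|^2+\eta\sum_{t=0}^T L_t(f),\qquad C(D):=\frac2\rho\max\left(\frac1\eta,\frac{D^2}{\rho}\right).
$$

The main theorem of Vishwanathan and Cheng (their Theorem 2) says that ILK with the binary hinge loss errs at most $C(R)\inf_f P_T(f)$ times when $k(x,x)\le R^2$. Their Theorem 4 asserts the same bound for multiclass problems.

The earlier proofs known to us either solve (1) in closed form or pass to a dual problem. Neither step is needed. After a mistake, the margin is at least $\rho$ short of its target. The part of this gap that the update closes is paid for by the first term of $J_t$, and the rest by the second. The inequality $1\le s^2+2(1-s)$, which is just $(1-s)^2\ge0$, turns this observation into the exact constant. It holds for every real $s$, so we never need to know how much of the gap was closed.

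### 1.1 Paper Contributions

Our contribution is the proof of Lemma 1, which contains the whole argument. The binary bound (Theorem 2) and the multiclass bound (Theorem 3) follow by substitution.

The multiclass statement of Vishwanathan and Cheng needs a correction. It is true for $\eta\le\rho/(4R^2)$, where we prove it. For every larger $\eta$ it is false, and the best possible constant is $C(2R)$ (Proposition 4).

## 2. Implicit Updates in an RKHS

Let $d_t:=f_{t+1}-f_t$. The update is called implicit because $-d_t$ is a subgradient of $\eta L_t$ at the new point $f_{t+1}$. Written out, this means

$$
\eta L_t(f_{t+1})\le \eta L_t(f)+\langle d_t,\,f-f_{t+1}\rangle\qquad\text{for all } f\in\mathcal H. \tag{2}
$$

To obtain (2) directly from (1), use convexity of $L_t$ in $J_t(f_{t+1})\le J_t\big(f_{t+1}+\lambda(f-f_{t+1})\big)$, divide by $\lambda$, and let $\lambda\downarrow0$.

This is all we use about the algorithm. About the loss, we use only that it is non-negative and that each mistake comes with a vector $z_t\in\mathcal H$ satisfying

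$$
\|z_t\|\le D,\qquad \langle f_t,z_t\rangle\le0,\qquad L_t(f)\ge\rho-\langle f,z_t\rangle\ \text{ for all } f. \tag{3}
$$

We count ties as mistakes, so the upper bounds hold under any tie-breaking rule.

### 2.1 Binary Hinge Loss

Here $y_t\in\{\pm1\}$ and $L_t(f)=(\rho-y_tf(x_t))_+$, where $(a)_+:=\max(a,0)$. A mistake means $y_tf_t(x_t)\le0$. If $k(x,x)\le R^2$, the reproducing property gives (3) with

$$
z_t=y_t\,k(x_t,\cdot),\qquad D=R.
$$

### 2.2 Multiclass Hinge Loss

Here the label set $\mathcal Y$ is finite and $k$ is a kernel on instance-label pairs. The additive loss is the sum, and the maximum loss the largest, of the terms

$$
\big(\rho-f(x_t,y_t)+f(x_t,y)\big)_+,\qquad y\ne y_t.
$$

A mistake means $f_t(x_t,\bar y)\ge f_t(x_t,y_t)$ for some $\bar y\ne y_t$. Both losses are at least the term indexed by $\bar y$. So if $k((x,y),(x,y))\le R^2$, then (3) holds with

$$
z_t=k((x_t,y_t),\cdot)-k((x_t,\bar y),\cdot),\qquad D=2R.
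$$

## 3. Mistake Bounds

One lemma covers all three losses.

**Lemma 1** *Let $f_0=0$, let the losses $L_t$ be non-negative, and let the updates satisfy (2). If (3) holds on $M$ of the trials, then $M\le C(D)\,P_T(f)$ for every $f\in\mathcal H$.*

**Proof** On a trial satisfying (3), put $s:=\langle d_t,z_t\rangle/\rho$. Then $|s|\le D\|d_t\|/\rho$ by Cauchy–Schwarz, and $\rho(1-s)\le\rho-\langle f_{t+1},z_t\rangle\le L_t(f_{t+1})$. Hence

$$
1\;\le\; s^2+2(1-s)\;\le\;\frac{D^2}{\rho^2}\|d_t\|^2+\frac2\rho L_t(f_{t+1})\;\le\; C(D)\,J_t(f_{t+1}). \tag{4}
$$

On every trial, (2) and the identity $f-f_t=(f-f_{t+1})+d_t$ give

$$
\begin{aligned}
0\le J_t(f_{t+1})&\le \eta L_t(f)+\langle d_t,f-f_{t+1}\rangle+\tfrac12\|d_t\|^2\\
&=\eta L_t(f)+\tfrac12\|f-f_t\|^2-\tfrac12\|f-f_{t+1}\|^2 .
\end{aligned} \tag{5}
$$

The distances telescope when summed over $t$, so $M\le C(D)\sum_t J_t(f_{t+1})\le C(D)\,P_T(f)$. ∎

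**Theorem 2** *Suppose $k(x,x)\le R^2$ for all $x$. On any sequence $(x_0,y_0),\dots,(x_T,y_T)$ with labels in $\{\pm1\}$, ILK with the binary hinge loss errs on at most*

$$
\frac2\rho\max\left(\frac1\eta,\frac{R^2}{\rho}\right)\inf_{f\in\mathcal H}\left(\frac12\|f\|^2+\eta\sum_{t=0}^T L(x_t,y_t,f)\right)
$$

*trials.*

**Proof** Apply Lemma 1 with the vectors of Section 2.1. ∎

**Theorem 3** *Suppose $k((x,y),(x,y))\le R^2$ for all $x,y$. On any sequence, ILK with the additive or the maximum multiclass hinge loss errs on at most $C(2R)\inf_fP_T(f)$ trials.*

**Proof** Apply Lemma 1 with the vectors of Section 2.2. ∎

If $\eta\le\rho/(4R^2)$, then $C(2R)=C(R)=2/(\eta\rho)$, and Theorem 3 is exactly Theorem 4 of Vishwanathan and Cheng. For larger $\eta$, no deterministic learner achieves their constant.

**Proposition 4** *Let $R>0$ and $\eta>\rho/(4R^2)$, so that $C(R)<C(2R)=8R^2/\rho^2$. There is a two-label kernel with $k((x,y),(x,y))=R^2$ on which, for every $n\ge1$, any deterministic learner can be forced to predict $n$ wrong labels while $C(2R)\inf_fP_{n-1}(f)\le n$.*

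**Proof** Take $\mathcal X=\{0,1,2,\dots\}$, $\mathcal Y=\{\pm1\}$ and $k((x,y),(x',y'))=R^2yy'\,I_{x=x'}$. For $t=0,\dots,n-1$, present $x_t=t$ and let $y_t$ be the label that the learner does not predict.

The vectors $z_t=k((t,y_t),\cdot)-k((t,-y_t),\cdot)$ are orthogonal with norm $2R$, and both multiclass losses equal $(\rho-\langle f,z_t\rangle)_+$. The function $f=\frac{\rho}{4R^2}\sum_t z_t$ therefore has zero loss on every trial, and $P_{n-1}(f)=n\rho^2/(8R^2)=n/C(2R)$. ∎

The discrepancy comes from equation (87) of Vishwanathan and Cheng, which has $k(x_t,x_t)$ where $\|z_t\|^2$ is required. For their decomposing kernel $k(x,x')I_{y=y'}$ we have $\|z_t\|^2=2k(x_t,x_t)$, so Lemma 1 gives the constant $C(\sqrt2R)$.

## 4. Related Work

The shortest earlier proof that we know is due to Crammer et al. (2006, Lemma 1 and Theorem 4). Their PA-I algorithm is binary ILK with $\rho=1$, and their bound is Theorem 2 in that case. Their argument has three stages:

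1. Solve (1) through a Lagrangian with two cases, obtaining the step size $\tau_t=\min\{\eta,\,L_t(f_t)/\|z_t\|^2\}$.
2. Substitute this update into the telescoping sum of squared distances to $f$.
3. Remove $\tau_t$ again with three estimates: $\tau_t\le\eta$, $\tau_t\|z_t\|^2\le L_t(f_t)$, and $\tau_tL_t(f_t)\ge\min\{\eta,1/R^2\}$ on mistakes.

We keep their potential function. The first stage disappears, and the single chain (4) replaces the third. Since their proof rests on the formula for $\tau_t$, its multiclass version treats updates on one pair of labels. Lemma 1 also covers the full multiclass update, with no additional step.

Vishwanathan and Cheng use the dual method of Shalev-Shwartz and Singer (2006, 2007), which Amit et al. (2008) applied to trials with several constraints. They derive a Lagrange dual for each loss, compute its increase on one trial, bound that increase with lemmas on constrained quadratics, and invoke weak duality. That increase is in fact equal to $J_t(f_{t+1})$, so (4) bounds the same quantity without constructing the dual. Orabona et al. (2015) obtain a different, refined bound for PA-I through Fenchel conjugates.

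Inequality (5) is not new. It is the three-point inequality for proximal steps (see Chen and Teboulle, 1993), and its summed form appears as Lemma 5.1 of Campolongo and Orabona (2020). The idea of splitting a learner's loss into its movement and its loss after the update is also known, and Saha et al. (2012) develop it for regret.

Regret bounds for implicit updates go back to Kulis and Bartlett (2010). Such analyses typically complete a square at a scale set by $\eta$, which leaves a remainder even on correctly classified trials (Campolongo and Orabona, 2020; see also Cesari and Colomboni, 2026, Lemma 1). In (4) the scale is set by the margin, and no remainder arises. This derivation of the mistake bound is the part that we have not seen elsewhere. Proposition 4 uses the standard orthogonal construction from Perceptron lower bounds.

## 5. Outlook and Discussion

The proof explains the maximum in the constant. In (4), the quantity $2D^2/\rho^2$ is the coefficient of $\frac12\|d_t\|^2$, and $2/(\eta\rho)$ is the coefficient of $\eta L_t(f_{t+1})$. The constant $C(D)$ is the larger of the two.

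Because the update is never computed, losses without a closed-form update are just as easy. For example, convexity gives $\log(1+e^{-m})\ge\log2-m/2$. The logistic loss therefore satisfies (3) on mistakes with $\rho=\log 2$, $z_t=\frac12y_tk(x_t,\cdot)$ and $D=R/2$, and Lemma 1 bounds the mistakes of logistic ILK as well.

## References

Y. Amit, S. Shalev-Shwartz, and Y. Singer. Online learning of complex prediction problems using simultaneous projections. *Journal of Machine Learning Research*, 9:1399–1435, 2008.

N. Campolongo and F. Orabona. Temporal variability in implicit online learning. In *Advances in Neural Information Processing Systems 33*, 2020. arXiv:2006.07503.

T. Cesari and R. Colomboni. Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644, 2026.

G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

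L. Cheng, S. V. N. Vishwanathan, D. Schuurmans, S. Wang, and T. Caelli. Implicit online learning with kernels. In *Advances in Neural Information Processing Systems 19*, 2006.

K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1):1–63, 1997.

B. Kulis and P. L. Bartlett. Implicit online learning. In *International Conference on Machine Learning*, 2010.

F. Orabona, K. Crammer, and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99(3):411–435, 2015. arXiv:1304.2994.

A. Saha, P. Jain, and A. Tewari. The interplay between stability and regret in online learning. arXiv:1211.6158, 2012.

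S. Shalev-Shwartz and Y. Singer. Online learning meets optimization in the dual. In *Conference on Learning Theory*, 2006.

S. Shalev-Shwartz and Y. Singer. A primal-dual perspective of online learning algorithms. *Machine Learning*, 69(2–3):115–142, 2007.

S. V. N. Vishwanathan and L. Cheng. Implicit online learning with kernels. Undated manuscript, extended version of Cheng et al. (2006).

## Appendix A. Implicit Updates in Coefficient Form

Vishwanathan and Cheng define ILK by (1), and also describe it through kernel coefficients. This appendix checks that the coefficient description analyzed in their proofs satisfies (2). Nothing above depends on it.

Fix a trial and write its hinge terms as $(\rho-\langle f,v_j\rangle)_+$ for $j=1,\dots,m$. Then

$$
\eta L_t(f)=\max_{\gamma\in\Gamma}A_\gamma(f),\qquad A_\gamma(f):=\sum_j\gamma_j\big(\rho-\langle f,v_j\rangle\big).
$$

Here $\Gamma=[0,\eta]^m$ for the binary and additive losses, and $\Gamma=\{\gamma\ge0:\sum_j\gamma_j\le\eta\}$ for the maximum loss.

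The coefficient update is $d_t=\sum_j\gamma_jv_j$, where $\gamma$ maximizes $A_\gamma(f_t)-\frac12\|\sum_j\gamma_jv_j\|^2$ over $\Gamma$. For $m=1$ this is their clipped formula (26). The $j$-th partial derivative of this objective at the maximizer is $\rho-\langle f_{t+1},v_j\rangle$. First-order optimality therefore says that $\gamma$ also maximizes $\gamma'\mapsto A_{\gamma'}(f_{t+1})$ over $\Gamma$. Hence

$$
\eta L_t(f_{t+1})=A_\gamma(f_{t+1})=A_\gamma(f)+\langle d_t,f-f_{t+1}\rangle\le\eta L_t(f)+\langle d_t,f-f_{t+1}\rangle,
$$

which is (2).

Their multiclass variant that changes only two coefficients is the case $m=1$, applied to the hinge term of a highest-scoring wrong label. That term satisfies (3) on every mistake and never exceeds the full loss. Applying Lemma 1 to these single terms shows that the bound of Theorem 3 holds for this variant too.
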